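# Strong convergence theorems for fixed point and variational inequality problems with asymptotically accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate a common solution, assumed to exist, of a variational inequality for a Lipschitz operator $A$ and a fixed point problem for a Lipschitz mapping $S$. The setting is a sunny nonexpansive retract $C$ of a uniformly smooth, strictly convex Banach space. Neither $A$ nor $I-S$ has to be accretive. An explicit viscosity method converges strongly if $A+N_C$, where $N_C$ is the normal cone, and $I-S$ each satisfy the inequality of inverse-strong accretivity with a possibly negative constant greater than $-1/L$. Here $L$ is the Lipschitz constant of $A$, respectively of $I-S$. At the value $-1/L$, every deterministic method based on evaluations fails on some problem in a nonseparable $\ell^p$ space. The convergence theorem is proved for a wider class of operators, which extends the cohypomonotone class even in Hilbert spaces.

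**Keywords:** asymptotically accretive operator; cohypomonotone operator; sunny nonexpansive retraction; variational inequality; viscosity approximation

## 1 Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. For $A:C\to E$ and $\alpha\in\mathbb R$, consider the inequality
$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\quad\forall x,y\in C.\tag{1.1}$$
It defines the inverse-strongly accretive operators when $\alpha>0$ and the accretive operators when $\alpha=0$. In Hilbert spaces, the operators with $\alpha<0$ are called cohypomonotone. A mapping $S:C\to C$ is a strict pseudocontraction if $I-S$ is inverse-strongly accretive, and a pseudocontraction if $I-S$ is accretive. Its fixed point set is written $F(S)$.

Following Aoyama, Iiduka and Takahashi [1], let $\mathrm{BVI}(C,A)$ be the set of $u\in C$ with
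$$\langle Au,J(v-u)\rangle\ge0\quad\forall v\in C.$$
Yu and Song [2] approximated a point of $F=F(S)\cap\mathrm{BVI}(C,A)\neq\emptyset$ by
$$x_{n+1}=\alpha_nf(x_n)+\beta_n\big[\mu S_tx_n+(1-\mu)Q_C(x_n-\lambda Ax_n)\big]+\gamma_nQ_Ce_n.\tag{1.2}$$
Here $S_t=(1-t)I+tS$, $f$ is a contraction, $Q_C$ is a sunny nonexpansive retraction and $\{e_n\}$ is bounded. They proved strong convergence to $x^*=Q_Ff(x^*)$ when $E$ is uniformly convex and 2-uniformly smooth, $A$ is inverse-strongly accretive and $S$ is a strict pseudocontraction. Their restrictions on the parameters include $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

Related theorems allow $q$-uniformly smooth spaces [3], dispense with the last restriction [4, 5], or treat Lipschitz or continuous pseudocontractions [6, 7]. All of them stay within the accretive class.

Negative constants have been studied mainly in Hilbert spaces [8–12]. There, Kohlenbach [10] proved strong convergence of a Halpern-type proximal method. For $L$-Lipschitz operators, Lee and Kim [11] gave an explicit method for $\alpha>-1/(2L)$, and Alacaoglu, Kim and Wright [12] reached $\alpha>-1/L$. In constrained problems the inequality is imposed on $A$ plus the normal cone. The results in [10, 12] rest on the fact that a relaxation of the resolvent is nonexpansive. This fails in $\ell^p$ for every $p>2$ (Example 3.5), although these spaces are covered by [2]. In Banach spaces, other nonmonotone classes are treated in [13], for operators from $E$ to $E^*$, and in [14], which gives residual bounds for gradually expansive mappings.

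In this paper we obtain the conclusion of [2] without accretivity. We keep the form of (1.2), but replace its two inner mappings by explicit finite recursions whose length grows with $n$.

1. The operators $A+N_C$ and $I-S$ need only be asymptotically accretive beyond some $r_0<1/L$ (Definition 2.5), where $A$ and $I-S$ are $L$-Lipschitz. This includes all constants $\alpha>-1/L$.
2. The space need only be uniformly smooth and strictly convex. Strict convexity can be dropped when $S$ is a strict pseudocontraction.
3. The condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$ is not needed.

We also show that the bound $-1/L$ is optimal for deterministic methods over this class of spaces. For a single operator, we obtain strong convergence with residual $N^{-1+o(1)}$ after $N$ evaluations. To our knowledge, the case $\alpha<0$ is new in $L^p$ for $p\ne2$, and the general theorem is new in Hilbert spaces as well (Example 3.6).

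## 2 Preliminaries

From now on, $E$ is a real uniformly smooth Banach space and $C\subset E$ is nonempty, closed and convex. Thus $E$ is reflexive, $E^*$ is uniformly convex, and $J$ is single-valued, odd and uniformly continuous on bounded sets. Moreover,
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle\quad\forall x,y\in E.\tag{2.1}$$

A retraction $Q$ is sunny if $Q(Qx+t(x-Qx))=Qx$ whenever $t\geq0$ and the argument lies in its domain. We assume throughout that there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$, and that $f:C\to C$ is $\kappa$-Lipschitz with $\kappa<1$.

**Proposition 2.1** [15] *Let $K\subset E$ be closed and convex. A retraction $Q$ of $K$ onto $D\subset K$ is sunny and nonexpansive if and only if $\langle x-Qx,J(y-Qx)\rangle\le0$ for all $x\in K$ and $y\in D$.*

For a given $x$, at most one $q\in D$ satisfies $\langle x-q,J(y-q)\rangle\le0$ for all $y\in D$, as one sees by adding two such inequalities. Define the cone
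$$N_C(z)=\{w\in E:\langle w,J(v-z)\rangle\le0\ \ \forall v\in C\},\quad z\in C.$$
Then $w\in N_C(z)$ if and only if $z=Q_C(z+w)$. The operator $N_C$ is accretive, and $\mathrm{BVI}(C,A)=(A+N_C)^{-1}(0)$.

**Lemma 2.2** [16] *Let $V:C\to C$ be nonexpansive with $F(V)\ne\emptyset$. There is a sunny nonexpansive retraction $Q_{F(V)}$ of $C$ onto $F(V)$. For each $u\in C$, the solution of $z_t=tu+(1-t)Vz_t$ converges strongly to $Q_{F(V)}u$ as $t\downarrow0$.*

**Lemma 2.3** [17] *Let $a_n,d_n,b\ge0$ and $t_n\in[0,1]$, with $\sum t_n=\infty$ and $\sum d_n<\infty$. If $a_{n+1}\le(1-t_n)a_n+t_nb+d_n$ for large $n$, then $\limsup a_n\le b$.*

This is the usual statement applied to $(a_n-b)^+$. The next lemma is also known; its second part expresses the normal structure of uniformly smooth spaces (compare [18]). We include a proof.

**Lemma 2.4**

(1) *Let $\{x_n\}$ and $\{y_n\}$ be bounded. If $\|x_n\|-\|y_n\|\to0$ and $\langle x_n,Jy_n\rangle\ge\|y_n\|^2-o(1)$, then $\|Jx_n-Jy_n\|\to0$.*

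(2) *There is $\chi<1$, depending only on $E$, such that $v_n\rightharpoonup0$ and $\|v_n\|\to d$ imply*
$$d\le\chi\limsup_m\limsup_n\|v_m-v_n\|.$$

*Proof* (1) Passing to subsequences, assume $\|x_n\|\to d$. The case $d=0$ is clear. If $d>0$, then $\langle x_n,Jx_n+Jy_n\rangle\to2d^2$, so $\|Jx_n+Jy_n\|\to2d$. Uniform convexity of $E^*$ gives the claim.

(2) We may assume $d>0$, normalize so that $\|v_n\|=1$, and pass to a subsequence along which $g_n=Jv_n$ converges weakly. Let first $n\to\infty$ and then $m\to\infty$. Both $\langle v_n,g_m\rangle$ and $\langle v_m,g_n\rangle$ tend to $0$. Hence
$$\langle v_m,g_m+g_n\rangle\to1,\qquad\langle v_m-v_n,g_m-g_n\rangle\to2.$$
By the first relation, eventually $\|g_m+g_n\|\ge1/2$. Then $\|g_m-g_n\|\le2\chi$, where $\chi=1-\delta_{E^*}(1/2)$ and $\delta_{E^*}$ is the modulus of convexity. The second relation now gives the claim. □

Accretivity of a set-valued operator $M$ is equivalent to $\|x-y\|\le\|x-y+r(a-b)\|$ for all $r>0$, $a\in Mx$ and $b\in My$. We require this only approximately, for large $r$.

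**Definition 2.5** Let $r_0>0$, and let $\eta:[r_0,\infty)\to[0,\infty)$ be nonincreasing with $\eta(r)\to0$ as $r\to\infty$. An operator $M:C\to2^E$ is *asymptotically accretive beyond $r_0$ with modulus $\eta$* if
$$\|x-y\|\le(1+\eta(r))\|x-y+r(a-b)\|\quad\forall r\ge r_0,\ a\in Mx,\ b\in My.\tag{2.2}$$
For $\rho\ge0$, it is *$\rho$-cohypoaccretive* if
$$\langle a-b,J(x-y)\rangle\ge-\rho\|a-b\|^2\quad\forall a\in Mx,\ b\in My.$$

**Lemma 2.6** *A $\rho$-cohypoaccretive operator satisfies (2.2) for every $r_0>\rho$, with $\eta(r)=4\rho/(r-\rho)$.*

*Proof* Put $d=x-y$, $h=d+r(a-b)$ and $s=\rho/r<1$. We may assume $\|d\|>\|h\|$. Then
$$\|d\|^2\le\langle h,Jd\rangle+s\|h-d\|^2\le\|h\|\|d\|+s\big(\|d\|^2+3\|h\|\|d\|\big).$$
Thus $\|d\|\le\frac{1+3s}{1-s}\|h\|=(1+\eta(r))\|h\|$. □

Fix $L>0$, $r_0\in(0,1/L)$ and a modulus $\eta$. We call a pair $(B,M)$ *admissible* if $B:C\to E$ is $L$-Lipschitz, $M$ satisfies (2.2), and either
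$$M=B+N_C,\qquad\text{or}\qquad M=B=I-S\ \text{ with }S:C\to C.$$

**Lemma 2.7** *Let $(B,M)$ be admissible. For $r\ge r_0$ and $u\in C$, there is a unique $z=R_ru\in C$ with $u\in z+rMz$. The mapping $R_r$ is $(1+\eta(r))$-Lipschitz, and $F(R_r)=M^{-1}(0)$. The point $R_{r_0}u$ is the fixed point of the contraction $z\mapsto Q_C(u-r_0Bz)$.*

*Proof* Uniqueness and the Lipschitz bound follow from (2.2), and the description of $F(R_r)$ is immediate. It remains to prove existence.

The fixed point $z$ of the stated contraction satisfies $u-z-r_0Bz\in N_C(z)$. If $M=B+N_C$, this says that $u\in z+r_0Mz$. If $M=I-S$, put $v=(u+r_0Sz)/(1+r_0)\in C$. The inclusion reads $(1+r_0)(v-z)\in N_C(z)$. Testing it with $v$ gives $v=z$, that is, $u=z+r_0Mz$.

Suppose that $R_r$ is defined on $C$. For $r'>r$ and $\theta=r/r'$,
$$u\in z+r'Mz\iff z=R_r(\theta u+(1-\theta)z).\tag{2.3}$$
The right side has a solution by the contraction principle whenever $1-\theta\le1/(2+2\eta(r_0))$. This bound does not depend on $r$, so finitely many such steps reach any $r'>r_0$. □

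We now turn the classical resolvent identity (2.3) into a finite procedure. Starting from $r_0$, define
$$\eta_j=\max\Big\{\eta(r_j),\frac1{j+1}\Big\},\qquad\theta_j=\frac{2\eta_j}{1+2\eta_j},\qquad r_{j+1}=\frac{r_j}{\theta_j}.$$
Put $m_j=\lceil\log_2(8/\theta_j)\rceil$ and $n_j=\lceil3/\theta_j\rceil$. Let $c_0$ be the least positive integer with $(r_0L)^{c_0}\le1/2$. For $u\in C$, define $P_j^u:C\to C$ recursively:

- $P_0^u$ is the $c_0$-fold iterate of $y\mapsto Q_C(u-r_0By)$.
- $P_{j+1}^u$ is the $n_j$-fold iterate of $y\mapsto\big(P_j^{\theta_ju+(1-\theta_j)y}\big)^{m_j}y$.

Only linear combinations and evaluations of $B$ and $Q_C$ occur. The computability of resolvents with parameter below $1/L$, used at level $0$, is also the starting point of [12].

**Lemma 2.8** *For an admissible pair and all $u,y\in C$,*
$$\|P_j^uy-R_{r_j}u\|\le\tfrac12\|y-R_{r_j}u\|.\tag{2.4}$$
*The numbers $r_j$ grow at least geometrically, and $\log r_{j+1}/\log r_j\to1$. One application of $P_j^u$ takes $c_j=r_j^{1+o(1)}$ evaluations of $B$ and of $Q_C$.*

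*Proof* Lemma 2.7 gives (2.4) for $j=0$. Assume it for $j$, and put
$$z=R_{r_{j+1}}u,\qquad v=\theta_ju+(1-\theta_j)y,\qquad w=R_{r_j}v.$$
By (2.3),
$$\|w-z\|\le(1+\eta_j)(1-\theta_j)\|y-z\|=(1-\theta_j/2)\|y-z\|.$$
The induction hypothesis gives
$$\|(P_j^v)^{m_j}y-w\|\le\frac{\theta_j}8\|y-w\|\le\frac{\theta_j}4\|y-z\|.$$
Each of the $n_j$ steps therefore multiplies the distance to $z$ by at most $1-\theta_j/4$. Since $(1-\theta_j/4)^{n_j}\le e^{-3/4}<1/2$, (2.4) follows.

The sequence $\{\theta_j\}$ is nonincreasing, so $r_j\ge r_0\theta_0^{-j}$, and hence $\theta_j\to0$. Also $r_{j+1}/r_j\le j+2$, which gives $\log r_{j+1}/\log r_j\to1$. Finally, $c_{j+1}=m_jn_jc_j$ and $\log(m_jn_j)/\log(1/\theta_j)\to1$. The Stolz–Cesàro theorem yields $\log c_j/\log r_j\to1$. □

The next result extends Reich's theorem on resolvents [16] to admissible pairs. As in the classical proof, we minimize an asymptotic distance. Here the resolvents are only approximately nonexpansive, so we cannot appeal to invariance of the set of minimizers. We find a zero in that set by the recentering idea of Casini and Maluta [19].

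**Proposition 2.9** *Let $(B,M)$ be admissible with $Z=M^{-1}(0)\ne\emptyset$. There is a sunny nonexpansive retraction $Q_Z$ of $C$ onto $Z$, and $R_ru\to Q_Zu$ strongly as $r\to\infty$ for every $u\in C$. For $q\in Z$ and bounded $D\subset C$,*
$$\limsup_{r\to\infty}\ \sup_{u\in D}\langle u-R_ru,J(q-R_ru)\rangle\le0.\tag{2.5}$$

*Proof* **Step 1: proof of (2.5).** The points $z=R_ru$, with $u\in D$ and $r\ge r_0$, form a bounded set because $R_rq=q$. Fix $s\in(0,1)$ and put $w=z-q+s(u-z)$. For $sr\ge r_0$, apply (2.2) with parameter $sr$ to $(u-z)/r\in Mz$ and $0\in Mq$. This gives $\|z-q\|\le(1+\eta(sr))\|w\|$. By (2.1),
$$2s\langle u-z,Jw\rangle\ge\|w\|^2-\|z-q\|^2\ge-\big((1+\eta(sr))^2-1\big)\|w\|^2.$$
Let $r\to\infty$ and then $s\to0$. Uniform continuity of $J$ on bounded sets gives (2.5).

**Step 2: an estimate along resolvent sequences.** Let $y\in C$, $t_n\to\infty$ and $w_n=R_{t_n}y$. Then $a_n=(y-w_n)/t_n\in Mw_n$ and $a_n\to0$. For fixed $v\in C$ and $r\ge r_0$, (2.2) gives
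$$\|w_n-R_rv\|\le(1+\eta(r))\|w_n+ra_n-v\|\le(1+\eta(r))\|w_n-v\|+o(1).\tag{2.6}$$

Now fix $u\in C$ and $s_n\to\infty$, and put $z_n=R_{s_n}u$. With a free ultrafilter $\mathcal U$ on $\mathbb N$, define on $C$
$$\tau(v)=\lim_{\mathcal U}\|z_n-v\|,\qquad\omega(v)=\limsup_{r\to\infty}\|R_rv-v\|.$$
The function $\tau$ is convex, continuous and coercive, so it attains its minimum on $C$. By (2.6), $\tau(R_rv)\le(1+\eta(r))\tau(v)$. The function $\omega$ is finite and 2-Lipschitz.

**Step 3: some minimizer of $\tau$ belongs to $Z$.** We claim that for every $y\in C$ there is $y'\in C$ with
$$\tau(y')\le\tau(y),\qquad\|y'-y\|\le\omega(y),\qquad\omega(y')\le\chi\,\omega(y).\tag{2.7}$$
Choose $t_n\to\infty$ such that $w_n=R_{t_n}y$ converges weakly to some $y'\in C$ and $\|w_n-y'\|$ converges to some $d$. Weak lower semicontinuity gives the first two inequalities.

By (2.6) with $v=y$ and $r=t_m$,
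$$\limsup_n\|w_n-w_m\|\le(1+\eta(t_m))\omega(y).$$
Lemma 2.4(2) therefore gives $d\le\chi\omega(y)$. By (2.6) with $v=y'$,
$$\|y'-R_ry'\|\le\liminf_n\|w_n-R_ry'\|\le(1+\eta(r))d.$$
Thus $\omega(y')\le d$, which proves (2.7).

Iterate (2.7), starting from a minimizer of $\tau$. The resulting sequence is Cauchy. Its limit $q$ minimizes $\tau$ and satisfies $\omega(q)=0$, so $R_rq\to q$. Now (2.6) with $y=v=q$ and $r=r_0$ shows that $R_{r_0}q=q$. Hence $q\in Z$.

**Step 4: convergence.** For $s\in(0,1)$, (2.1) gives
$$\|z_n-q-s(u-q)\|^2\le\|z_n-q\|^2-2s\langle u-q,J(z_n-q-s(u-q))\rangle.$$
Take the limit along $\mathcal U$, use the minimality of $q$, divide by $s$ and let $s\to0$. We obtain $\lim_{\mathcal U}\langle u-q,J(z_n-q)\rangle\le0$. Since
$$\|z_n-q\|^2=\langle u-q,J(z_n-q)\rangle+\langle u-z_n,J(q-z_n)\rangle,$$
(2.5) yields $\tau(q)=0$. So a subsequence of $\{z_n\}$ converges strongly to $q$.

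By (2.5) again, $\langle u-q,J(v-q)\rangle\le0$ for all $v\in Z$. This determines $q$ independently of $\{s_n\}$, and therefore $R_ru\to q$. The mapping $u\mapsto q$ is a retraction onto $Z$. It is sunny and nonexpansive by Proposition 2.1. □

Our last tool concerns viscosity iterations with mappings that converge only pointwise. The requirement $\varepsilon_n=o(\alpha_n)$ is familiar from asymptotically nonexpansive mappings [20]. The passage from an averaged bound to a pointwise one is modeled on Shioji and Takahashi [21].

**Proposition 2.10** *Let $V:C\to C$ be nonexpansive with $F(V)\ne\emptyset$, and let $x^*$ be the fixed point of $Q_{F(V)}f$. Let $\alpha_n>0$ and $\beta_n,\gamma_n\ge0$ have sum $1$, with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum\gamma_n<\infty$. Let $V_n:C\to C$ satisfy:*

(i) *$\|V_nx-x^*\|\le(1+\varepsilon_n)\|x-x^*\|$ for all $x\in C$, where $0\le\varepsilon_n=o(\alpha_n)$;*

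(ii) *$\|V_nv_n-Vy\|\le\|v_n-y\|+o(1)$ for every $y\in C$ and every bounded $\{v_n\}\subset C$.*

*Assume also one of the following:*

(iii) *for every bounded $\{v_n\}\subset C$, we have $\|J(V_nv_n-x^*)-J(v_n-x^*)\|\to0$ along each subsequence on which $\|V_nv_n-x^*\|-\|v_n-x^*\|\to0$;*

(iii′) *$\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

*Then, for $x_1\in C$ and bounded $\{e_n\}\subset E$, the sequence $x_{n+1}=\alpha_nf(x_n)+\beta_nV_nx_n+\gamma_nQ_Ce_n$ converges strongly to $x^*$.*

*Proof* Put $u=f(x^*)$ and $d_n=\|x_n-x^*\|$. For large $n$, (i) gives
$$d_{n+1}\le\Big(1-\frac{1-\kappa}2\alpha_n\Big)d_n+\alpha_n\|u-x^*\|+O(\gamma_n).$$
Hence $\{x_n\}$ is bounded, and $x_{n+1}-V_nx_n\to0$. Set
$$\nu=1-\kappa^2,\qquad\phi_n=\langle u-x^*,J(x_n-x^*)\rangle,\qquad\Delta_n=(1+\varepsilon_n)^2d_n^2-\|V_nx_n-x^*\|^2\ge0.$$
Apply (2.1) to $x_{n+1}-x^*$, with $\alpha_n(u-x^*)$ as the second summand, and use the convexity of $\|\cdot\|^2$. Since eventually $\beta_n\ge1/2$, we obtain
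$$d_{n+1}^2\le(1-\nu\alpha_n)d_n^2-\tfrac12\Delta_n+2\alpha_n\phi_{n+1}+o(\alpha_n)+O(\gamma_n).\tag{2.8}$$

Fix $\epsilon>0$, and let $z=tu+(1-t)Vz$. By Lemma 2.2, both $z$ and $Vz$ tend to $x^*$ as $t\to0$. We can therefore fix $t$ so that
$$|\langle u-Vz,J(x_n-z)\rangle-\phi_n|\le\epsilon/2\quad\text{for all }n.$$
Since $z-Vz=t(u-Vz)$, (2.1) and (ii) give
$$\begin{aligned}2t\langle u-Vz,J(x_{n+1}-z)\rangle&\le\|x_{n+1}-Vz\|^2-\|x_{n+1}-z\|^2\\&\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+o(1).\end{aligned}$$
Thus the bounded sequence $b_n=\|x_n-z\|^2/(2t)$ satisfies
$$\phi_{n+1}\le\epsilon+b_n-b_{n+1}\quad\text{for large }n.\tag{2.9}$$

Suppose that (iii′) holds. By (2.8) and (2.9), $W_n=d_n^2+2\alpha_nb_n$ satisfies
$$W_{n+1}\le(1-\nu\alpha_n)W_n+2\epsilon\alpha_n+o(\alpha_n)+O(\gamma_n+|\alpha_{n+1}-\alpha_n|).$$
Lemma 2.3 gives $\limsup d_n^2\le3\epsilon/\nu$.

Suppose instead that (iii) holds. Choose an integer $k\ge2$ with $\sup_nb_n\le k\epsilon$. There is $K>0$ such that
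$$|\phi_{n+1}-\phi_n|\le\epsilon/k+K\Delta_n\quad\text{for large }n.\tag{2.10}$$
Otherwise there would be a subsequence on which $\Delta_n\to0$ and $|\phi_{n+1}-\phi_n|>\epsilon/k$. This contradicts (iii) and $x_{n+1}-V_nx_n\to0$.

For large $n$, (2.9) shows that the mean of $\phi_{n-k+1},\dots,\phi_n$ is at most $2\epsilon$. One of these numbers is therefore at most $2\epsilon$, and (2.10) gives
$$\phi_{n+1}\le3\epsilon+K\Sigma_n,\qquad\text{where }\Sigma_n=\sum_{i=0}^{k-1}\Delta_{n-i}.$$
Put $H_n=\frac12\sum_{i=1}^{k-1}(1-i/k)\Delta_{n-i}$. Then $0\le H_n\le\Sigma_n$ and
$$H_{n+1}=H_n+\tfrac12\Delta_n-\frac{\Sigma_n}{2k}.$$
By (2.8), $W_n=d_n^2+H_n$ satisfies
$$W_{n+1}\le(1-\nu\alpha_n)W_n+6\epsilon\alpha_n+\Big((1+2K)\alpha_n-\frac1{2k}\Big)\Sigma_n+o(\alpha_n)+O(\gamma_n).$$
The coefficient of $\Sigma_n$ is eventually negative, so Lemma 2.3 gives $\limsup d_n^2\le7\epsilon/\nu$.

In both cases $\epsilon$ was arbitrary. Hence $d_n\to0$. □

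## 3 Main results

For an admissible pair, write $\Pi_{j,k}x=(P_j^x)^kx$. By (2.4),
$$\|\Pi_{j,k}x-R_{r_j}x\|\le2^{-k}\|x-R_{r_j}x\|.\tag{3.1}$$
We denote these mappings by $\Pi^S_{j,k}$ for the pair $(I-S,I-S)$ and by $\Pi^A_{j,k}$ for the pair $(A,A+N_C)$.

**Theorem 3.1** *Let $E$ be a uniformly smooth, strictly convex Banach space. Let $C\subset E$ be nonempty, closed and convex, with a sunny nonexpansive retraction $Q_C:E\to C$, and let $f:C\to C$ be a contraction. Let $A:C\to E$ and $S:C\to C$ be such that $A$ and $I-S$ are $L$-Lipschitz. Assume that $A+N_C$ and $I-S$ are asymptotically accretive beyond some $r_0<1/L$ with modulus $\eta$, and that*
$$F=F(S)\cap\mathrm{BVI}(C,A)\ne\emptyset.$$
*Given $x_1\in C$, $\mu\in(0,1)$ and a bounded sequence $\{e_n\}\subset E$, define*
$$x_{n+1}=\alpha_nf(x_n)+\beta_n\big[\mu\,\Pi^S_{j_n,k_n}x_n+(1-\mu)\,\Pi^A_{j_n,k_n}x_n\big]+\gamma_nQ_Ce_n.\tag{3.2}$$
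*Here $\alpha_n>0$, $\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$, and $j_n,k_n$ are positive integers, subject to:*

(a) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$\sum\gamma_n<\infty$;*

(c) *$j_n\to\infty$ and $\eta(r_{j_n})+2^{-k_n}=o(\alpha_n)$.*

*Then there is a sunny nonexpansive retraction $Q_F$ of $C$ onto $F$, and $\{x_n\}$ converges strongly to the unique point $x^*=Q_Ff(x^*)$.*

*If $S$ is a strict pseudocontraction and $\Pi^S_{0,k_n}$ is used in place of $\Pi^S_{j_n,k_n}$, the conclusion holds without strict convexity.*

*Proof* We treat both assertions together. Let $U_n^1$ and $U_n^2$ be the inner mappings used for $S$ and $A$, and let $R_n^1$ and $R_n^2$ be the resolvents that they approximate.

Each sequence $\{R_n^i\}$ converges pointwise to a nonexpansive mapping $U^i$, with
$$F(U^1)=F(S),\qquad F(U^2)=\mathrm{BVI}(C,A).$$
This follows from Proposition 2.9, except for $i=1$ in the second assertion. In that case $R_n^1=U^1$ is a fixed resolvent of the accretive operator $I-S$. Put
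$$V_n=\mu U_n^1+(1-\mu)U_n^2,\qquad V=\mu U^1+(1-\mu)U^2.$$

We first show that $F(V)=F$. Clearly $F\subset F(V)$. Let $x=Vx$ and $q\in F$. The triangle inequality forces
$$\|U^1x-q\|=\|U^2x-q\|=\|x-q\|.$$
If $E$ is strictly convex, then $U^1x=U^2x=x$, as in Bruck [22]. In the second assertion, let $\lambda>0$ be the constant in (1.1) for $I-S$, and put $z=U^1x$. Then $x=z+r_0(z-Sz)$, so
$$\|z-q\|^2=\|x-q\|\|z-q\|\ge\langle x-q,J(z-q)\rangle\ge\|z-q\|^2+r_0\lambda\|z-Sz\|^2.$$
Hence $Sz=z=x$, and then $U^2x=x$. In both cases $x\in F$. Lemma 2.2 now provides $Q_F$, and the contraction $Q_Ff$ has a unique fixed point $x^*$.

It remains to verify (i)–(iii) of Proposition 2.10. By (3.1) and Lemma 2.7, condition (i) holds with
$$\varepsilon_n=\eta(r_{j_n})+2^{-k_n}\big(2+\eta(r_{j_n})\big)=o(\alpha_n).$$

Let $\{v_n\}\subset C$ be bounded. By (3.1), $U_n^iv_n-R_n^iv_n\to0$. For $y\in C$,
$$\|R_n^iv_n-U^iy\|\le(1+\eta(r_{j_n}))\|v_n-y\|+\|R_n^iy-U^iy\|=\|v_n-y\|+o(1).$$
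Taking the convex combination gives (ii).

For (iii), put $h_n=v_n-x^*$ and $y_n^i=R_n^iv_n-x^*$. Work along a subsequence on which $\|V_nv_n-x^*\|-\|h_n\|\to0$. We have
$$\|y_n^i\|\le\|h_n\|+o(1),\qquad V_nv_n-x^*=\mu y_n^1+(1-\mu)y_n^2+o(1).$$
Therefore $\|y_n^i\|-\|h_n\|\to0$ for $i=1,2$. By (2.5), or by accretivity in the case of the fixed resolvent,
$$\langle h_n,Jy_n^i\rangle\ge\|y_n^i\|^2-o(1).$$
Lemma 2.4(1) yields $\|Jy_n^i-Jh_n\|\to0$. Consequently $\langle y_n^i,Jh_n\rangle=\|h_n\|^2+o(1)$, and so
$$\langle V_nv_n-x^*,Jh_n\rangle=\|h_n\|^2+o(1).$$
A second application of Lemma 2.4(1) gives (iii). Proposition 2.10 shows that $x_n\to x^*$. □

**Corollary 3.2** *Let $E$, $C$ and $f$ be as in Theorem 3.1, and let $A:C\to E$ and $S:C\to C$ satisfy $F\ne\emptyset$. Suppose that $A$ is $L_1$-Lipschitz and $A+N_C$ is $\rho_1$-cohypoaccretive. Suppose that $I-S$ is $L_2$-Lipschitz and $\rho_2$-cohypoaccretive. Assume $L_1,L_2>0$ and*
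$$\rho_1L_1<1,\qquad\rho_2L_2<1.$$
*Then Theorem 3.1 applies to $(L_2/L_1)A$ and $S$, and gives strong convergence to $x^*=Q_Ff(x^*)$.*

*Proof* The rescaling does not change $\mathrm{BVI}(C,A)$. Since $N_C(z)$ is a cone, it replaces $\rho_1$ by $\rho_1L_1/L_2$. Take $L=L_2$, $\rho=\max\{\rho_1L_1/L_2,\rho_2\}$ and $r_0\in(\rho,1/L)$, and apply Lemma 2.6. □

**Remark 3.3** The hypotheses of [2, Theorem 3.1] imply those of Corollary 3.2 with $\rho_1=\rho_2=0$. The convergence of (1.2) itself is the case of Proposition 2.10 with (iii′) and $V_n=V=\mu S_t+(1-\mu)Q_C(I-\lambda A)$. Theorem 3.1 applies to $L^p$ for all $1<p<\infty$.

The price of the wider class is a growing cost per step. In Corollary 3.2, take $\alpha_n=1/(n+1)$, $k_n=\lceil2\log_2(n+1)\rceil$, and the least $j_n\geq1$ with $r_{j_n}\ge r_0n\log(n+1)$. By Lemma 2.8, step $n$ then takes $n^{1+o(1)}$ evaluations.

We next show that the bounds in Corollary 3.2 are optimal, by a resisting-oracle argument in the style of [23]. A *deterministic method* is any rule that produces $x_1,x_2,\dots$, with $x_{n+1}$ determined by $Ax_1,\dots,Ax_n$. All evaluation points and all outputs are counted among the $x_n$.

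**Proposition 3.4** *Let $C=E=\ell^p(\Gamma)$, where $1<p<\infty$ and $\Gamma$ is uncountable. For every deterministic method there is a 1-Lipschitz, 1-cohypoaccretive operator $A$ with a unique zero $z$ such that $\|x_n-z\|=\|Ax_n\|\ge1$ for all $n$.*

*Proof* Assume $\mathbb N=\{1,2,\dots\}\subset\Gamma$, and denote the unit vectors by $\delta_g$. Define a linear isometry $U_0$ by $U_0\delta_k=\delta_{k+1}$ for $k\in\mathbb N$ and $U_0\delta_g=\delta_g$ otherwise. The mapping $A_0x=U_0x-\delta_1$ satisfies $\|A_0x\|\ge1$ for all $x$.

Run the method on $A_0$. The union of the supports of the $x_n$ is countable, so we can choose distinct $g_0,g_1,\ldots\in\Gamma\setminus\mathbb N$ outside it. Put $U\delta_{g_0}=\delta_1$ and $U\delta_{g_{i+1}}=\delta_{g_i}$, and let $U$ agree with $U_0$ on the other unit vectors. Then $U$ is a surjective isometry.

The operator $Ax=U(x-\delta_{g_0})$ has the unique zero $\delta_{g_0}$. It is 1-cohypoaccretive because $\langle Ud,Jd\rangle\ge-\|Ud\|^2$ for all $d$. It agrees with $A_0$ at every $x_n$, so the method produces the same sequence for $A$. □

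Taking $I-A$ as the mapping $S$ gives the same obstruction for the fixed point problem.

The next two examples show that our classes go beyond the known ones.

**Example 3.5** For $2<p<\infty$, we construct a linear operator on $\ell^p$ with $\rho L<1$ for which none of the mappings $(1-t)I+tR_r$, with $0<t\le1$ and $r\ge r_0$, is nonexpansive.

On two-dimensional $\ell^p$, put $y=\epsilon x_1$, $w=y+x_2$ and
$$A_\epsilon x=\Big(\frac\epsilon8(y-2w),\,w\Big).$$
For small $\epsilon>0$ we have $\|A_\epsilon\|\le3/2$ and $\epsilon^{p-2}\le1/4$. Let $\psi(s)=|s|^{p-2}s$. Since $\psi$ is increasing, $w\psi(x_2)\ge w\psi(-y)$. Hence
$$\sum_{i=1}^2(A_\epsilon x)_i\psi(x_i)\ge|x_1|^{p-2}\Big(\frac{y^2}8-\frac{|wy|}2\Big)\ge-\frac12|x_1|^{p-2}w^2\ge-\frac12\|x\|^{p-2}\|A_\epsilon x\|^2.$$
Let $A$ be the $\ell^p$-sum of such blocks, with $\epsilon\to0$. By Hölder's inequality, $A$ is $\frac12$-cohypoaccretive, and $\|A\|\le3/2$.

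For $v=(1,0)$,
$$\|v+sA_\epsilon v\|^p=|1-s\epsilon^2/8|^p+(s\epsilon)^p.$$
Given $r$, this is strictly decreasing in $s\in[0,r]$ when $\epsilon$ is small, because $p>2$. The mapping $(1-t)I+tR_r$ fixes $0$ and sends $v+rAv$ to the longer vector $v+(1-t)rAv$.

**Example 3.6** Regard complex $\ell^2$ as a real Hilbert space, and let $A$ be diagonal with entries $\zeta_k=-k^{-3}+ik^{-2}$. Since $\operatorname{Re}\zeta_k/|\zeta_k|^2\to-\infty$, $A$ is not $\rho$-cohypomonotone for any $\rho$. On the other hand, $|1+r\zeta_k|\ge1$ when $k\le r/2$, and $|1+r\zeta_k|\ge(1+k^{-2})^{-1/2}$ for all $k$ and $r$. Thus (2.2) holds for every $r_0>0$, with $\eta(r)=2/r^2$.

**Remark 3.7** Two further relaxations fail already in the Euclidean plane, where nonexpansive retracts of convex sets are convex. Take $S=I$ and a small $\epsilon>0$.

First, the hypothesis on $A+N_C$ cannot be imposed on $A$ alone. The operator $Ax=(-\epsilon x_1-x_2,\ x_1-\epsilon x_2)$ is $\epsilon$-cohypomonotone. For $C=[-1,1]\times\{0\}$, the set $\mathrm{BVI}(C,A)$ consists of three points, so $Q_F$ does not exist.

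Second, $\eta(r)\to0$ cannot be replaced by $\eta(r)\le\epsilon$. For $C=\mathbb R^2$ and $Ax=(0,\ x_2-\epsilon|x_1|)$, all resolvents are $(1+\epsilon)$-Lipschitz, but $A^{-1}(0)$ is not convex.

## 4 Applications

In this section $E$, $C$, $Q_C$ and $f$ satisfy the standing assumptions of Section 2. We begin with common fixed points of two mappings that need not be pseudocontractions.

**Theorem 4.1** *Let $E$ be uniformly smooth and strictly convex. Let $S,T:C\to C$ satisfy $F=F(S)\cap F(T)\ne\emptyset$. Suppose that $I-S$ and $I-T$ are $L$-Lipschitz and $\rho$-cohypoaccretive, with $\rho L<1$. Choose $r_0\in(\rho,1/L)$ and $\eta(r)=4\rho/(r-\rho)$. With the remaining data as in Theorem 3.1, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_n\big[\mu\,\Pi^S_{j_n,k_n}x_n+(1-\mu)\,\Pi^T_{j_n,k_n}x_n\big]+\gamma_nQ_Ce_n$$
*converges strongly to $x^*=Q_Ff(x^*)$. Here $\Pi^T_{j,k}$ is built from the pair $(I-T,I-T)$.*

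*Proof* Both pairs are admissible by Lemma 2.6. The proof of the first assertion of Theorem 3.1 uses only admissibility and the existence of a common zero. □

For a single operator we can also bound the residual
$$\operatorname{res}(y)=\|y-Q_C(y-r_0By)\|.$$

**Theorem 4.2** *Let $E$ be uniformly smooth, and let $(B,M)$ be admissible with $Z=M^{-1}(0)\ne\emptyset$. Given $y_0\in C$, define*
$$y_{j+1}=\big(P_j^{f(y_j)}\big)^{l_j}y_j,\qquad l_j=\lceil\log_2(2r_j/r_0)\rceil.$$
*Then $\{y_j\}$ converges strongly to $x^*=Q_Zf(x^*)$. Let $\hat y_N$ be the last iterate completed within $N$ evaluations of $B$. For every $q\in Z$,*
$$\operatorname{res}(\hat y_N)\le\big(\|y_0-q\|+\|f(q)-q\|\big)\,N^{-1+o(1)},$$
*where the $o(1)$ term depends only on $L$, $r_0$, $\eta$ and $\kappa$.*

*Proof* Put $z_j=R_{r_j}f(y_j)$ and $h_j=r_0/(2r_j)$. By (2.4), $\|y_{j+1}-z_j\|\le h_j\|y_j-z_j\|$. For $q\in Z$, it follows that
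$$\|y_{j+1}-q\|\le\kappa_j\|y_j-q\|+2\|R_{r_j}f(q)-q\|,\tag{4.1}$$
where $\kappa_j=(1+h_j)(1+\eta(r_j))\kappa+h_j\to\kappa<1$. For $q=x^*$, the last term tends to $0$ by Proposition 2.9. Hence $y_j\to x^*$.

For general $q\in Z$, put $D=\|y_0-q\|+\|f(q)-q\|$. Below, $K$ denotes constants that depend only on $r_0$, $\eta$ and $\kappa$. The last term in (4.1) is at most $2(1+\eta(r_0))D$. Therefore $y_j$, $f(y_j)$ and $z_j$ all lie within $KD$ of $q$.

If $a\in Mz$, then $z=Q_C(z-r_0Bz+r_0a)$, so $\operatorname{res}(z)\le r_0\|a\|$. The function $\operatorname{res}$ is 3-Lipschitz. Since $(f(y_j)-z_j)/r_j\in Mz_j$, we obtain
$$\operatorname{res}(y_{j+1})\le\frac{r_0}{r_j}\|f(y_j)-z_j\|+3h_j\|y_j-z_j\|\le\frac{KD}{r_j}.$$

Computing $y_{j+1}$ takes $N_j=\sum_{i\le j}l_ic_i$ evaluations, and $c_j\le N_j\le(j+1)l_jc_j$. By Lemma 2.8, both $\log N_j/\log r_j$ and $\log N_{j+1}/\log r_j$ tend to $1$. Thus $r_j=N^{1+o(1)}$ for $N_j\le N<N_{j+1}$, which proves the bound. □

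**Remark 4.3** The exponent $-1$ cannot be improved. Already for nonexpansive mappings of Hilbert spaces with a fixed point within distance $D$ of the starting point, every deterministic method has worst-case residual at least of order $D/N$ after $N$ evaluations [24]. We do not determine the optimal size of the $o(1)$ term, and we claim no rate for the two-operator iteration (3.2).
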